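\documentclass[11pt]{amsproc}

\usepackage{amssymb, amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title{Completing Subspaces to Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The deficiency of a family of subspaces measures how badly a union of orthonormal bases of its members can violate the complement property. Our main theorem shows that a spanning family in $\C^N$ of deficiency $k$, whose members have dimension at most $\rho<N$, does phase retrieval once
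\[3N-4+k-\left\lfloor \frac{N-1}{\min\{\rho,k+1\}}\right\rfloor\]
generic vectors are added. For all such $N$, $k$ and $\rho$, some family needs this many generic vectors. If $N=2^j+1\ge5$, it needs this many additions even when they may be arbitrary subspaces. For almost everywhere phase retrieval we find the exact worst case, with arbitrary additions, in every dimension. The extremal families and their real analogues also answer a problem of Cahill, Casazza, Jasper and Woodland in the negative.
\end{abstract}

\maketitle

\section{Introduction}

Balan, Casazza and Edidin \cite{BCE} proved that a frame for $\R^N$ does phase retrieval exactly when it has the complement property. In $\C^N$ this property is necessary but not sufficient \cite{BCMN}. Conca, Edidin, Hering and Vinzant \cite{CEHV} showed that $4N-4$ generic vectors do complex phase retrieval. Vinzant \cite{V} found eleven vectors which do so in $\C^4$, and Huang and Kim \cite{HK} proved that ten cannot. Li \cite{Li} showed that an open set of frames with $4N-5$ vectors fails phase retrieval. Phase retrieval by subspaces was developed by Cahill, Casazza, Peterson and Woodland \cite{CCPW}, and the number of subspaces it requires was bounded by Edidin \cite{E} and by Wang and Xu \cite{WX}.

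In these results all of the measurements may be chosen. Cahill, Casazza, Jasper and Woodland \cite{CCJW} instead started from a given family and asked what must be added to it. They measured the failure of the complement property by an integer $k$, which we call the \emph{deficiency}. They showed that a family which is one subspace short of phase retrieval has $k\le1$: whenever orthonormal bases of its members are split into two non-spanning sets, both sets span hyperplanes. Their Problem 5.4 asks for the converse. Behind it lies a quantitative question. How far from phase retrieval can a family of deficiency $k$ be?

We answer this for generic additions in the complex case. Put
\[m=N-k+\left\lfloor \frac{N-1}{\min\{\rho,k+1\}}\right\rfloor .\]
Every spanning family in $\C^N$ of deficiency $k$, with members of dimension at most $\rho<N$, is completed by $4N-4-m$ generic vectors, and some such family is not completed by fewer generic vectors (Theorem \ref{main}). For $N=2^j+1\ge5$ this family is not completed by fewer subspaces of any kind, and for the other $N\ge5$ at most $2\log_2N$ can be saved. The number $4N-4-m$ equals $2N-3+k$ for frames. Under the hyperplane condition, with $\rho\ge2$, it equals $\lfloor 5N/2\rfloor-2$, where the proposed converse would have one subspace suffice. The only earlier general bound we know of is $4N-4$, which makes no use of the given family. In the real case we also disprove the converse, but our bounds for arbitrary added subspaces do not match.

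The number $m$ turns out to be the least possible size of a family with these parameters. The main point is that every such family, however degenerate, imposes at least $m$ independent conditions on the matrices of rank at most two. To prove this we borrow two ideas from the theory of tensors: the symmetry of geometric rank, due to Kopparty, Moshkovitz and Zuiddam \cite{KMZ}, and the use of tangent spaces to rank loci by Cohen and Moshkovitz \cite{CM}. What we add is that the deficiency passes to the normal spaces of these loci, where the bound on the size of a family applies again.

\section{Frames and Deficiency}

This section defines the deficiency and finds the smallest complex families of a given deficiency. Throughout, $N\ge2$ and $\F$ is $\R$ or $\C$. We write $\W=\{W_i\}_{i=1}^M$ for a finite family of subspaces of $\F^N$, and $P_i$ or $P_{W_i}$ for the orthogonal projection onto $W_i$. A family of vectors is identified with the lines that they span.

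A property of tuples of subspaces of prescribed dimensions holds \textbf{generically} if it holds outside a semialgebraic subset of smaller dimension in the product of Grassmannians. It then holds on an open dense set of full measure. We use the standard theorems on dimensions of images and fibers for semialgebraic sets \cite{BCR} and for complex varieties \cite{H}.

Recall that a family of vectors has the \textbf{complement property} if in each partition of it into two sets, at least one set spans.

\begin{definition}
Choose an orthonormal basis of each $W_i$, and partition the resulting list of vectors into two possibly empty sets $F_1,F_2$ so that $F_1$ does not span $\F^N$. The \textbf{deficiency} $\delta(\W)$ is the largest value of $N-\dim\lspan F_2$ over all these choices.
\end{definition}

For frames this is the integer $k$ of \cite[Theorem 4.1]{CCJW}. We have $\delta(\W)=0$ exactly when every union of orthonormal bases has the complement property. We have $\delta(\W)\le1$ exactly when every partition into two non-spanning sets yields two hyperplanes. The following description is implicit in \cite{CCPW,E}.

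\begin{lemma}\label{def}
$\delta(\W)=N-\min_{x\ne0}\dim\lspan\{P_ix\}_{i=1}^M$. In particular, $\W$ spans $\F^N$ if and only if $\delta(\W)\le N-1$.
\end{lemma}

\begin{proof}
Given a partition, take $x\ne0$ orthogonal to $F_1$. Expanding $P_ix$ in the chosen basis of $W_i$ shows that $P_ix\in\lspan F_2$. Conversely, given $x\ne0$, choose the basis of $W_i$ to contain $P_ix/\|P_ix\|$ whenever $P_ix\neq0$, and let $F_2$ consist of these vectors. The remaining basis vectors are orthogonal to $x$, so they do not span.
\end{proof}

Next we bound the size of a family in terms of its deficiency. We will need the bound for maps which are not projections. For $k=0$ it is the classical bound for nonsingular complex bilinear maps.

\begin{lemma}\label{size}
Let $k\ge0$ and $\rho\ge1$ be integers, and let $E,E'$ be complex vector spaces of dimension $e>k$. Let $L\subset\Hom(E,E')$ be a linear space spanned by maps of rank at most $\rho$. If $\dim Lx\ge e-k$ for every nonzero $x\in E$, then
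\[\dim L\ge e-k+\left\lfloor\frac{e-1}{\min\{\rho,k+1\}}\right\rfloor .\]
\end{lemma}

\begin{proof}
Let $s=\dim L$. We prove the bound for each of the two denominators.

Choose a basis of $L$ consisting of maps of rank at most $\rho$, and let $j=\min\{s,\lfloor(e-1)/\rho\rfloor\}$. The first $j$ of these maps vanish on a common vector $x\ne0$, so $s-j\ge\dim Lx\ge e-k>0$. Hence $j=\lfloor(e-1)/\rho\rfloor$ and $s\ge e-k+j$.

Now associate to $x\in E$ the map $A\mapsto Ax$ in $\Hom(L,E')$. This gives an $e$-dimensional linear space whose nonzero members have rank at least $e-k$. The maps of rank at most $e-k-1$ form a cone of codimension $(k+1)(s-e+k+1)$, which meets this space only at $0$. Therefore $e\le(k+1)(s-e+k+1)$. Equivalently, $s\ge e-k+\lfloor(e-1)/(k+1)\rfloor$.
\end{proof}

For the rest of the paper, $k$ and $\rho$ are integers with $0\le k\le N-1$ and $1\le\rho\le N$, and
\begin{equation}\label{notation}
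t=\min\{\rho,k+1\},\qquad q=\left\lfloor\frac{N-1}{t}\right\rfloor,\qquad m=N-k+q .
\end{equation}
We always assume $t<N$, which excludes only the pair $k=N-1$, $\rho=N$. Thus $q\ge1$ and $m\le2N-1$. We say that $\W$ has \textbf{type} $(k,\rho)$ if $\delta(\W)\le k$ and $\dim W_i\le\rho$ for all $i$. Such a family spans.

\begin{theorem}\label{smallest}
Let $p=\min\{t,\lceil N/2\rceil\}$.
\begin{enumerate}
\item A family of type $(k,\rho)$ in $\C^N$ has at least $m$ members.
\item A generic family of $m$ subspaces of dimension $p$ in $\F^N$ has type $(k,\rho)$. If $\F=\C$, its deficiency is exactly $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Lemmas \ref{def} and \ref{size}, applied to the complex span of the $P_i$. Since $m$ strictly increases when $k$ is replaced by $k-1$, the last assertion of (2) follows from (1) and the first assertion of (2), which we now prove.

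In this proof, dimensions of parameter sets are real dimensions divided by $\dim_\R\F$. We have $q=\lfloor(N-1)/p\rfloor$, because both sides equal $1$ when $p\ne t$. Hence
\begin{equation}\label{ineq}
p\le k+1,\qquad p(q+1)\ge N,\qquad 3(N-p)\ge3\lfloor N/2\rfloor\ge N .
\end{equation}

By Lemma \ref{def}, $\delta(\W)>k$ exactly when there are a line $\F x$ and a subspace $Y$ of dimension $k+1$ with $P_ix\perp Y$ for all $i$. The pairs $(\F x,Y)$ form a set of dimension
\[D=N-1+(k+1)(N-k-1),\]
and those with $x\perp Y$ form a set of dimension at most $D-(k+1)$. Fix a pair. The $p$-dimensional subspaces $W$ with $P_Wx\perp Y$ are of three kinds.
\begin{enumerate}
\item[(i)] $P_Wx=0$. These have codimension $p$ in the Grassmannian.
\item[(ii)] $P_Wx=x$. These have codimension $N-p$, and they occur only if $x\perp Y$.
\item[(iii)] $u=P_Wx$ is neither $0$ nor $x$. Then $u$ and $x$ are independent, $\F u$ is a line in $Y^\perp$, and $W=\F u\oplus W'$ with $W'\subset\{u,x\}^\perp$. These subspaces form a set of dimension at most
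\[(N-k-2)+(p-1)(N-1-p)=p(N-p)-(k+1),\]
so they have codimension at least $k+1$.
\end{enumerate}

Assign one of the three kinds to each of the $m$ indices, say (i) to $a$ of them and (ii) to $b$ of them. There are finitely many assignments. So it suffices to show that the families which realize a given assignment, for some pair $(\F x,Y)$, have positive codimension.

\medskip
\noindent\textbf{Case 1:} $ap+b(N-p)\ge N$. Conditions (i) and (ii) involve only the line $\F x$, which has $N-1$ parameters. So they alone give positive codimension.

\medskip
\noindent\textbf{Case 2:} $b=0$ and $ap\le N-1$. Then $a\le q$. By \eqref{ineq} the codimension is at least
\begin{align*}
ap+(k+1)(m-a)-D&=ap+(k+1)(q+1-a)-(N-1)\\
&\ge p(q+1)-(N-1)>0 .
\end{align*}

\noindent\textbf{Case 3:} $b\ge1$ and $ap+b(N-p)\le N-1$. Then $a=0$, and $b\le2$ by \eqref{ineq}. Since $x\perp Y$, the codimension is at least
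\begin{multline*}
b(N-p)+(k+1)(m-b)-D+(k+1)\\
=b(N-p)+(k+1)(q+2-b)-(N-1).
\end{multline*}
As $q\ge1$ and $k+1\ge p$, this is at least $p+1$ if $b=1$, and at least $N-p+1$ if $b=2$.
\end{proof}

\section{Phase Retrieval}

Here we recall the known lower bounds that we use, and we record two lemmas about adding subspaces.

\begin{definition}
A family $\W$ \textbf{determines} $x\in\F^N$ if every $y$ with $\|P_iy\|=\|P_ix\|$ for all $i$ has the form $\lambda x$ with $|\lambda|=1$. It does \textbf{phase retrieval} if it determines every $x$, and \textbf{almost everywhere phase retrieval} if it determines Lebesgue almost every $x$.

A second family \textbf{completes} $\W$ if the two together do phase retrieval. We write $c(\W)$ for the least number of subspaces which complete $\W$, and $g(\W)$ for the least $n$ such that $n$ generic vectors complete $\W$. Clearly $c(\W)\le g(\W)$.
\end{definition}

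Note that $\|Px\|^2-\|Py\|^2=\tr(P(xx^*-yy^*))$, and that $xx^*=yy^*$ exactly when $y=\lambda x$ with $|\lambda|=1$. Let $\alpha$ be the number of ones in the binary expansion of $N-1$.

\begin{theorem}\label{known}
The following bounds hold.
\begin{enumerate}
\item \textup{(Wang and Xu \cite{WX}, refining \cite{HMW}.)} If $N\ge5$, phase retrieval in $\C^N$ requires at least $4N-2-2\alpha$ subspaces.
\item \textup{(Xu \cite[Theorem 1.2 and Remark 1.4]{X}.)} Almost everywhere phase retrieval in $\C^N$ requires at least $2N$ subspaces.
\item \textup{(Edidin \cite[Theorem 1.6]{E}.)} If $N=2^j+1$, phase retrieval in $\R^N$ requires at least $2N-1$ subspaces.
\end{enumerate}
\end{theorem}

The first lemma is the usual incidence argument; compare \cite{CEHV,E,WX}.

\begin{lemma}\label{cut}
Let $S$ be a semialgebraic set, and let $X$ be a semialgebraic map from $S$ to the nonzero self-adjoint matrices on $\F^N$. For generic subspaces $U_1,\dots,U_n$ of prescribed dimensions between $1$ and $N-1$, the set
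\[\{\sigma\in S:\tr(P_{U_j}X(\sigma))=0\text{ for all }j\}\]
has real dimension at most $\dim S-n$. It is empty if $n>\dim S$.
\end{lemma}

\begin{proof}
Let $1\le d\le N-1$ and $\sigma\in S$. Suppose $\tr(P_UX(\sigma))=0$ for every $U$ of dimension $d$. Then any $d$ eigenvalues of $X(\sigma)$ sum to zero. So the eigenvalues are all equal, hence all zero, a contradiction. The Grassmannian is a connected real analytic manifold, so the zero set of $U\mapsto\tr(P_UX(\sigma))$ has positive codimension.

Let $G$ be the product of the $n$ Grassmannians. It follows that the $n$ equations define a subset of $S\times G$ of dimension at most $\dim S+\dim G-n$. Its generic fiber over $G$ is as claimed.
\end{proof}

For vectors, the second lemma is the theorem of Li \cite{Li}. We follow its use of the implicit function theorem, with a different choice of base point which allows subspaces of any dimensions.

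\begin{lemma}\label{open}
Let $n=4N-5$ and $1\le d_1,\dots,d_n\le N-1$. The tuples of subspaces of $\C^N$ of dimensions $d_1,\dots,d_n$ which fail phase retrieval contain a nonempty open set.
\end{lemma}

\begin{proof}
Let $X_0=e_1e_1^*-e_2e_2^*$.

\emph{Claim:} For $1\le d\le N-1$, the real span $\Lambda$ of the rank $d$ projections $P$ with $\tr(PX_0)=0$ is the space of all self-adjoint $A$ with $\tr(AX_0)=0$.

\emph{Proof of claim:} The space $\Lambda$ is invariant under conjugation by the diagonal unitaries $\operatorname{diag}(z_1,\dots,z_N)$. Average the conjugates of $P\in\Lambda$ against the functions $1$ and $\operatorname{Re}(w\bar z_az_b)$, where $w\in\C$ and $a\ne b$. This shows that $\Lambda$ contains the diagonal part of $P$. If $P_{ab}\ne0$, it also shows that $\Lambda$ contains every self-adjoint matrix supported on the entries $(a,b)$ and $(b,a)$.

The projection onto the first $d$ columns of the Fourier matrix has constant diagonal and a nonzero $(1,2)$ entry. Permuting its coordinates, we find that $\Lambda$ contains every self-adjoint matrix with zero diagonal. By the Schur--Horn theorem, every vector in $[0,1]^N$ with sum $d$ is the diagonal of a rank $d$ projection. Those whose first two entries agree span all real vectors whose first two entries agree. This proves the claim.

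Let $\Sigma$ be the manifold of matrices $xx^*-yy^*$ with $x,y$ independent. It has real dimension $4N-4$. Let $T$ be its tangent space at $X_0$. We choose projections $Q_j$ of rank $d_j$ with $\tr(Q_jX_0)=0$, one at a time, so that the functionals $X\mapsto\tr(Q_jX)$ are independent on $T$. At step $j\le n$, the common kernel in $T$ of the earlier functionals has dimension at least two. So it contains some $X\notin\R X_0$, and the claim provides $Q_j$ with $\tr(Q_jX)\ne0$.

The map $X\mapsto(\tr(Q_jX))_{j=1}^n$ on $\Sigma$ vanishes at $X_0$ and is a submersion there. By the implicit function theorem it still has a zero in $\Sigma$ after any sufficiently small change of the $Q_j$.
\end{proof}

\section{Completing subspaces to allow phase retrieval}

In this section $\F=\C$. A family of type $(k,\rho)$ has at least $m$ members, but this count alone says little, since the equations of a special family may be highly dependent on the variety of matrices of rank at most two. The next theorem shows that they always cut its dimension by at least $m$.

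\begin{theorem}\label{dimension}
Let $\W$ have type $(k,\rho)$ in $\C^N$, and define the complex varieties
\begin{align*}
V&=\{(x_1,x_2,y_1,y_2)\in(\C^N)^4: y_1^TP_ix_1+y_2^TP_ix_2=0\text{ for all }i\},\\
Z&=\{X\in\C^{N\times N}:\rank X\le2,\ \tr(P_iX)=0\text{ for all }i\}.
\end{align*}
Then $\dim V\le4N-m$ and $\dim Z\le4N-4-m$.
\end{theorem}

\begin{proof}
Let $L$ be the complex span of the $P_i$, and let $L_r$ be the locally closed set of matrices in $L$ of rank exactly $r$.

\emph{Claim:} $\codim V=\min_r\,(2r+\codim_LL_r)$, where $r$ ranges over the integers with $L_r\ne\emptyset$.

\emph{Proof of claim:} This is a case of \cite[Theorems 3.1 and 3.2]{KMZ}, and we repeat the argument. Let
\[J=\{(x_1,x_2,A)\in\C^N\times\C^N\times L:Ax_1=Ax_2=0\}.\]
Over a point $(x_1,x_2)$, the fibers of $V$ and of $J$ are linear spaces of the same codimension, namely $\dim\{(Ax_1,Ax_2):A\in L\}$. Stratifying $\C^N\times\C^N$ by this number gives $\codim V=\codim J$. The fiber of $J$ over $A\in L_r$ has codimension $2r$, and the claim follows.

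\medskip
Fix $r$ with $L_r\ne\emptyset$, and put $s=\codim_LL_r$ and $e=N-r$. We will show that $2r+s\ge m$. Let $C$ be an irreducible component of $L_r$ of codimension $s$, let $A$ be a smooth point of $C$, and let $T\subset L$ be the tangent space to $C$ at $A$. Then $\dim L/T=s$. Since $C$ lies in the manifold of matrices of rank $r$, the description of the tangent space of that manifold \cite[Example 14.16]{H} gives
\begin{equation}\label{tangent}
B(\ker A)\subset\im A\qquad\text{for all }B\in T .
\end{equation}
(The same step appears in \cite[Proposition 3.4]{CM}.)

\medskip
\noindent\textbf{Case 1:} $e>k$.

Let $E=\ker A$ and $E'=\C^N/\im A$, both of dimension $e$. Each $B\in L$ induces a map $\bar B:E\to E'$, and these maps form a linear space $\bar L$. By \eqref{tangent}, $\dim\bar L\le s$. The space $\bar L$ is spanned by the maps $\bar P_i$, which have rank at most $\rho$. For nonzero $x\in E$, the space $\bar Lx$ is the image of $Lx$ in $E'$. By Lemma \ref{def}, $Lx$ has codimension at most $k$ in $\C^N$, so $\bar Lx$ has codimension at most $k$ in $E'$. Lemma \ref{size} now gives $s\ge e-k+\lfloor(e-1)/t\rfloor$. Hence
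\[2r+s\ge N-k+r+\left\lfloor\frac{N-r-1}{t}\right\rfloor\ge N-k+q=m .\]

In the two remaining cases $r\ge N-k$, so it is enough to prove $r+s\ge q$.

\medskip
\noindent\textbf{Case 2:} $e\le k$ and $t=k+1$.

Here $N-1=r+e-1<r+t\le t(r+1)$, so $q\le r$.

\medskip
\noindent\textbf{Case 3:} $e\le k$ and $t=\rho$.

Choose $P_{i_1},\dots,P_{i_s}$ whose classes form a basis of $L/T$. The map
\[C\times\C^s\to L,\qquad(A',z)\mapsto A'+\sum_{j=1}^sz_jP_{i_j},\]
has bijective differential at $(A,0)$. So its image contains a nonempty open subset of $L$. Since $\W$ spans, $\sum_iP_i$ is invertible, and the determinant does not vanish identically on $L$. The image therefore contains an invertible matrix. Every matrix in the image has rank at most $r+\rho s$. Thus $N\le r+\rho s\le t(r+s)$, and $q\le r+s$.

\medskip
This proves the bound for $V$. The map $(x_1,x_2,y_1,y_2)\mapsto x_1y_1^T+x_2y_2^T$ sends $\C^{4N}$ onto the variety of matrices of rank at most two, which has dimension $4N-4$. So all of its fibers have dimension at least four. The preimage of $Z$ is $V$, and hence $\dim Z\le\dim V-4$.
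\end{proof}

We can now prove the main theorem. It says that no family of a given type needs more generic vectors than the smallest families of that type can need.

\begin{theorem}\label{main}
With the notation \eqref{notation} and $t<N$, let
\[\nu=4N-4-m=3N-4+k-\left\lfloor\frac{N-1}{\min\{\rho,k+1\}}\right\rfloor .\]
\begin{enumerate}
\item Every family of type $(k,\rho)$ in $\C^N$ is completed by $\nu$ generic subspaces of any prescribed dimensions between $1$ and $N-1$.
\item There is a family $\W$ of type $(k,\rho)$ in $\C^N$ with $\delta(\W)=k$ and $g(\W)=\nu$.
\item If $N\ge5$, the family in \textup{(2)} can be chosen with $c(\W)\ge\nu-2(\alpha-1)$. In particular, $c(\W)=\nu$ if $N=2^j+1\ge5$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The self-adjoint matrices are a real form of $\C^{N\times N}$. The real points of a complex variety of dimension $d$ have real dimension at most $d$ \cite[Lemma 3.1]{WX}. So by Theorem \ref{dimension} the self-adjoint members of $Z$ form a cone of real dimension at most $\nu$. Those of Frobenius norm one form a set $S$ of dimension at most $\nu-1$. By Lemma \ref{cut}, for generic $U_1,\dots,U_\nu$ no $X\in S$ satisfies $\tr(P_{U_j}X)=0$ for all $j$. If the enlarged family failed phase retrieval, a multiple of some nonzero $xx^*-yy^*$ would be such an $X$.

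(2) Let $p$ be as in Theorem \ref{smallest}. Apply Lemma \ref{open} with $m$ dimensions equal to $p$ and $\nu-1\ge0$ dimensions equal to $1$. We obtain a nonempty open set $O_1$ of $m$-tuples of $p$-dimensional subspaces and a nonempty open set $O_2$ of $(\nu-1)$-tuples of lines, such that every member of $O_1\times O_2$ fails phase retrieval. By Theorem \ref{smallest}, some $\W\in O_1$ has type $(k,\rho)$ and deficiency $k$. No member of $O_2$ completes $\W$, so $g(\W)\ge\nu$. Equality follows from (1).

(3) This family has $m$ members, so Theorem \ref{known}(1) gives $m+c(\W)\ge4N-2-2\alpha$.
\end{proof}

The cases $\rho=1$, $k=0$ and $k=1$ correspond to the conditions studied in \cite{CCJW}.

\begin{corollary}\label{cases}
In $\C^N$ the following hold.
\begin{enumerate}
\item A frame of deficiency $k$ is completed by $2N-3+k$ generic vectors.
\item If every union of orthonormal bases of the $W_i$ has the complement property, then $\W$ is completed by $2N-3$ generic vectors.
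\item Let $N\ge3$. If every partition of such a union into two non-spanning sets yields two hyperplanes, then $\W$ is completed by $\lfloor5N/2\rfloor-2$ generic vectors.
\end{enumerate}
None of these numbers of generic vectors can be lowered. If $N=2^j+1\ge5$, none can be lowered even when arbitrary subspaces may be added.
\end{corollary}

\begin{remark}
The height theorem of Bruns \cite{B} implies that $\dim Z$ exceeds the dimension of the set of matrices of rank at most one in $Z$ by at most $2N-3$. For $k=0$ that set is $\{0\}$, so this gives another proof of our bound on $\dim Z$. For $k\ge1$, Lemma \ref{def} bounds its dimension by $N+k-1$, which gives only $\dim Z\le3N-4+k$. The further saving of $q$ in Theorem \ref{dimension} is what makes the bound sharp.
\end{remark}

For specially chosen additions, some restriction on $N$ is needed.

\begin{example}
Let $N=4$, $k=3$ and $\rho=1$, so that $\nu=8$. Vinzant's eleven vectors \cite{V} contain a basis, and invertible operators preserve phase retrieval by vectors. Mapping this basis onto a basis contained in a given frame, we see that every frame for $\C^4$ is completed by seven suitable vectors.
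\end{example}

If we only ask to determine almost every signal, the same dimension bound gives the exact answer for arbitrary additions in every dimension. For frames the number below is $k+1$. A related result is the formula of Draisma, Eggleston, Pendavingh, Rau and Yuen \cite{DEPRY} for the dimension of the set of magnitudes of the coefficients of a complex frame.

\begin{theorem}\label{ae}
Every family of type $(k,\rho)$ in $\C^N$ does almost everywhere phase retrieval after $2N-m$ generic vectors are added. For some family of this type, fewer than $2N-m$ additional subspaces never suffice.
\end{theorem}

\begin{proof}
Let $S$ be the set of pairs $(x,y)$ with $xx^*\ne yy^*$ and $\|P_ix\|=\|P_iy\|$ for all $i$. The map $(x,y)\mapsto(x,y,\bar x,-\bar y)$ identifies $\C^{2N}$ with a real form of $\C^{4N}$ and carries $S$ into $V$. So $S$ has real dimension at most $4N-m$.

Apply Lemma \ref{cut} with $X(x,y)=xx^*-yy^*$. The pairs in $S$ which are not separated by $2N-m$ generic vectors form a set $S'$ of dimension at most $2N$. If $(x,y)\in S'$, then $y\ne0$ because $\W$ spans, and $(x,\lambda y)\in S'$ whenever $|\lambda|=1$. So the first coordinates of the pairs in $S'$ form a set of real dimension at most $2N-1$. This set has measure zero, and every $x$ outside it is determined.

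The second assertion follows from Theorem \ref{smallest}(2) and Theorem \ref{known}(2).
\end{proof}

\section{Families which one subspace cannot complete}

Problem 5.4 of \cite{CCJW} concerns a family which no single subspace completes. It asks whether some orthonormal bases of its members must have a partition with $\dim\lspan F_1\le N-2$ and $\dim\lspan F_2\le N-1$. (The bounds are printed there with $M$ in place of $N$.) Equivalently, does $\delta(\W)\le1$ imply $c(\W)\le1$? Corollary \ref{cases}(3) shows by how much this can fail in $\C^N$. In fact it fails for every complex family of deficiency one, as the following best-case counterpart of Theorem \ref{main} shows.

\begin{proposition}\label{best}
Let $1\le k\le N-1$. Every family of deficiency $k$ in $\C^N$ has $c(\W)\ge2k$. Some frame of deficiency $k$ has $c(\W)=g(\W)=2k$.
\end{proposition}

\begin{proof}
Choose $x\ne0$ so that $Y=(\lspan\{P_ix\}_{i=1}^M)^\perp$ has dimension $k$. Since $\W$ spans, $x\notin Y$. Given fewer than $2k$ further projections $Q_j$, there is a nonzero $y\in Y$ with $\operatorname{Re}\langle Q_jx,y\rangle=0$ for all $j$. Then $x+y$ and $x-y$ are independent and have the same measurements.

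For the example, let $H_1=e_1^\perp$ and $H_2=\{e_2,\dots,e_{k+1}\}^\perp$. In each $H_l$ choose vectors whose outer products span the self-adjoint matrices supported on $H_l$. Together they form a frame of deficiency at least $k$. A self-adjoint matrix annihilated by all of its measurements is supported on the entries $(1,b)$ and $(b,1)$ with $2\le b\le k+1$. These matrices form a real space of dimension $2k$. Lemma \ref{cut}, applied to its unit sphere, gives $g(\W)\le2k$. By the first part, $2k\le2\delta(\W)\le c(\W)\le g(\W)\le2k$.
\end{proof}

For real frames, deficiency one does imply that one vector suffices \cite[Proposition 5.2]{CCJW}. Theorem \ref{smallest} shows that this already fails for real planes.

\begin{theorem}\label{real}
Every family of type $(k,\rho)$ in $\R^N$ has $g(\W)\le N+k-1$. If $N=2^j+1\ge3$, some family of this type has $c(\W)\ge N+k-1-q$. In particular, for these $N$ there is a family of planes in $\R^N$ with $\delta(\W)\le1$ and $c(\W)\ge(N+1)/2$.
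\end{theorem}

\begin{proof}
In the real case $\|P(x+y)\|^2-\|P(x-y)\|^2=4\langle Px,y\rangle$. So a family fails phase retrieval exactly when there are unit vectors $x,y$ with $\langle Px,y\rangle=0$ for all of its projections $P$. By Lemma \ref{def}, the set $S$ of such pairs for $\W$ has dimension at most $(N-1)+(k-1)$. The upper bound follows from Lemma \ref{cut} with $X(x,y)=xy^T+yx^T$.

For the lower bound, take the $m$ subspaces of Theorem \ref{smallest}(2). Theorem \ref{known}(3) gives $c(\W)\ge2N-1-m=N+k-1-q$. The last assertion is the case $k=1$, $\rho=2$.
\end{proof}

\begin{remark}
Theorem 4.1 of \cite{CCJW} states that $k$ vectors are necessary and sufficient to complete a real frame of deficiency $k$. We have not used this, since sufficiency can fail for $k\ge2$. Let $\Phi_1$ and $\Phi_2$ each consist of three pairwise independent vectors, lying in two orthogonal planes of $\R^4$. Their union has deficiency two by Lemma \ref{def}. For any vectors $\psi_1,\psi_2$, neither $\Phi_1\cup\{\psi_1\}$ nor $\Phi_2\cup\{\psi_2\}$ spans. So at least three vectors are needed, in agreement with \cite[Theorem 4.3]{CCJW}.
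\end{remark}

Theorem \ref{main} might suggest that $2N-1-m$ generic vectors complete every real family of type $(k,\rho)$. This is false. The example below uses the passage from complex vectors to real planes found in \cite{BCMN,CC}.

\begin{example}
Let $N=2n\ge4$, and identify $\R^N$ with $\C^n$. Take a frame which does phase retrieval in $\C^n$, and let $\W$ consist of the complex lines spanned by its vectors, viewed as real planes. Fix $x\ne0$. A vector $y$ is orthogonal in $\R^N$ to every $P_jx$ exactly when $x+y$ and $x-y$ have the same measurements. This happens exactly when $y\in\R\,ix$. So $\W$ has type $(1,2)$.

Given any $N-1$ further vectors, choose $x\ne0$ orthogonal to them in $\R^N$. Then $x+ix$ and $x-ix$ are not separated, and they do not agree up to sign. With Theorem \ref{real} this gives $g(\W)=N$, whereas $2N-1-m=N/2+1$.
\end{example}

This example does not say how many well chosen subspaces are needed, and the following question remains open.

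\begin{problem}
What is the largest value of $c(\W)$ over the families in $\R^N$ with $\delta(\W)\le1$? For $N=2^j+1\ge3$, Theorem \ref{real} places it between $(N+1)/2$ and $N$.
\end{problem}

\end{document}
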